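# THE PRICE OF CROSS-ENTROPY: CONFORMAL SET SIZE FOR MISSPECIFIED TOKEN-WISE MODELS ON MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a misspecified linear softmax class with $K$ labels, the log-loss minimizer can produce conformal sets $K$ times larger than those of another model in the class. We show that this gap stops growing with $K$ when the label is a long sequence. We consider $T$ tokens from an alphabet of size $m$, so $K=m^T$, generated by a hidden Markov process satisfying a Doeblin mixing condition. Models predict each token separately, and sets are calibrated to exact population coverage $1-\alpha$. For linear softmax classes with bounded features and non-separable data, log-loss minimization is within a constant factor of the smallest expected set size in the class. The constant depends on the process, the class and $\alpha$, but not on $T$. For nonlinear classes that are compact up to temperature and do not separate the data, the factor is $K^{o(1)}$. Under explicit regularity conditions, the factor converges to $\exp(\kappa z^2/2)$, where $z$ is the normal $(1-\alpha)$-quantile and $\kappa$ is given in closed form. Under the same conditions and for $\alpha<1/2$, a loss that is convex in the logits, followed by temperature scaling, attains a factor tending to one. In contrast, next-token training of an autoregressive model can lose a factor $K^{1-\varepsilon}$ on a two-state Markov chain.

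## 1 INTRODUCTION

Conformal prediction reports uncertainty through a set of labels that contains the truth with a specified probability (Vovk et al., 2022). Any fitted model can be calibrated to this coverage level, so models are compared by the expected size of their sets. A model can be trained for size directly, as in conformal training (Stutz et al., 2022), or by ordinary log-loss (cross-entropy) minimization.

Anonymous (2027) studies the second approach and proves that excess set size over the Bayes optimum is at most $(K/\alpha)\sqrt{2\mathsf{Reg}_{\log}}$. Here regret is measured against the true conditional distribution. Under misspecification this regret need not be small, and the natural benchmark is the smallest set size within the model class, which is the target of direct training. Theorem 4 of that paper shows that logistic regression can miss this benchmark by a factor of $K$. Its positive result for misspecified classes assumes optimality against additional post-processings, which minimization within the class does not provide. Yet in its experiments log loss usually gives smaller sets than conformal training, with exceptions at higher coverage levels. This leaves the following question.

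*How much set size does plain loss minimization give up within a misspecified class, and can a convex loss recover it?*

We answer this question for sequence labeling with mixing data, where $K$ is exponential in the length $T$. This includes a joint prediction set for a batch of $T$ independent test points. The model may be wrong about each token's distribution and about the dependence between tokens.

**In-class regret controls set size.** Let $\mathsf{Reg}_T(g)$ be the excess log loss of a model $g$ on the whole sequence, relative to the best model in the class $\mathcal G$. For linear softmax classes with bounded features and non-separable data, Theorem 1 gives

$$\mathsf{size}_{\alpha,T}(g)\le C\,e^{2\mathsf{Reg}_T(g)}\inf_{g'\in\mathcal G}\mathsf{size}_{\alpha,T}(g')\qquad\text{for all }T\ge1,\ g\in\mathcal G. \tag{1}$$

Both sides have exactly the same coverage, and $C$ does not depend on $T$. The bound extends to nonlinear classes satisfying Assumption 2 and a Bernstein condition. Without the Bernstein condition, it holds with an extra factor $e^{O(\sqrt T)}=K^{o(1)}$.

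**The exact price.** Under the regularity conditions of Definition 2, Theorem 2 identifies the limiting factor for the log-loss minimizer $g^\star$:

$$\lim_{T\to\infty}\frac{\mathsf{size}_{\alpha,T}(g^\star)}{\inf_{g\in\mathcal G}\mathsf{size}_{\alpha,T}(g)}=\exp\Big(\frac{\kappa z^2}{2}\Big),\qquad z=\Phi^{-1}(1-\alpha). \tag{2}$$

The number $\kappa\ge0$ is computed from derivatives and covariances at $g^\star$. It therefore gives the largest asymptotic gain from direct training without running it. The gain grows as $\alpha^{-\kappa+o(1)}$ when $\alpha\to0$.

**A convex loss removes the price.** For regular instances and $\alpha<1/2$, Theorem 3 shows that minimizing $q(y\mid x)^{-\lambda}$ and then rescaling the logits attains the in-class optimum up to a factor $1+o(1)$. For linear classes, set size minimization thus reduces asymptotically to a convex program and two scalar hyperparameters.

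**Relation to prior work.** Second-order expansions for optimal sets of sequences go back to Strassen (1962), and Behboodi et al. (2025) develop such bounds for conformal prediction. The link between tempered log loss and the leading exponent is familiar from mismatched decoding (Merhav et al., 1994). Our contribution is the comparison with the best model of a misspecified class, at the accuracy of a constant factor in size. To our knowledge, (1), (2) and Theorem 3 are new. Appendix A gives further discussion.

**Scope.** All results concern population losses and population calibration. The constant in (1) depends on the process, the class and $\alpha$. The sets being compared are themselves exponentially large. Formula (2) agrees qualitatively with the reversals at high coverage observed by Anonymous (2027), but it does not apply to those single-label experiments. Appendix D shows that (1) fails without mixing, and also for autoregressive models.

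## 2 PRELIMINARIES

**Notation.** Each position has features $x\in\mathcal X$ and a label $y\in[m]$, with $m\ge2$. Let $\mathcal B$ be the space of bounded measurable functions on $\mathcal X\times[m]$, with norm $\|f\|=\operatorname{ess\,sup}_x\max_y|f(x,y)|$. Functions that agree for almost every $x$ are identified. Write
$$S_Tf=\sum_{t=1}^Tf(x_t,y_t).$$
The standard normal distribution function and density are $\Phi$ and $\varphi$. We fix $\alpha\in(0,1)$ and set $z=\Phi^{-1}(1-\alpha)$. Constants $c,C>0$ may change between lines and never depend on $T$.

**Data.** Let $P$ be the law of the process $(X_t,Y_t)_{t\ge1}$.

**Assumption 1 (Mixing).** The pair $(X_t,Y_t)$ is a fixed measurable function of $Z_t$, where $(Z_t)$ is a stationary Markov chain with kernel $\Pi$ and stationary law $\pi$. For some $r\ge1$ and $c_0>0$, we have $\Pi^r(\omega,\cdot)\ge c_0\pi(\cdot)$ for every state $\omega$.

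This covers all i.i.d. sequences and all stationary, irreducible, aperiodic finite-state hidden Markov models with arbitrary emissions. It also covers features computed from a sliding window of such a process.

**Loss minimization.** A logit function is an element $g\in\mathcal B$ with $\sum_yg(x,y)=0$. It defines
$$q_g(y\mid x)=\frac{e^{g(x,y)}}{\sum_{y'}e^{g(x,y')}},\qquad \ell_g=-\log q_g,\qquad \mu(g)=\mathbb E_P\,\ell_g(X_1,Y_1).$$
Its prediction for a sequence is $q_g(y_{1:T}\mid x_{1:T})=\prod_tq_g(y_t\mid x_t)$.

**Assumption 2 (Model class).** The class is $\mathcal G=\{\gamma g:\gamma\ge0,\ g\in\mathcal G_1\}$ for a nonempty compact set $\mathcal G_1\subset\mathcal B$ of logit functions. The data are non-separable: no $g\in\mathcal G_1$ has $Y_1\in\arg\max_yg(X_1,y)$ almost surely.

A *linear class* is a nonzero finite-dimensional space of logit functions, with $\mathcal G_1$ its unit sphere. Continuous neural networks with compact input and parameter sets and a free temperature also have the required compactness.

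The map $g\mapsto\mathbb E_P[\max_yg(X_1,y)-g(X_1,Y_1)]$ is continuous and positive on $\mathcal G_1$. Hence $\|g\|\le C\mu(g)$ on $\mathcal G$, and the sublevel sets of $\mu$ are compact. Define
$$\mu^\star=\min_{g\in\mathcal G}\mu(g),\qquad \mathsf{Reg}_T(g)=T(\mu(g)-\mu^\star).$$

**Conformal prediction.** For $u\in\mathcal B$, let
$$t_T(u)=\inf\{t:P(S_Tu\le t)\ge1-\alpha\}.$$
The conformal set includes every label sequence with $S_Tu<t_T(u)$. Sequences at the threshold are included with a common probability that makes coverage exactly $1-\alpha$. Let $N_T(u)$ be the expected size of this set. It is unchanged by increasing affine transformations of $u$. Thresholding predicted probabilities corresponds to $u=\ell_g$, so we define
$$\mathsf{size}_{\alpha,T}(g)=N_T(\ell_g),\qquad \mathsf{size}_{\mathcal G,\alpha,T}=\inf_{g\in\mathcal G}\mathsf{size}_{\alpha,T}(g).$$

**Long-run covariances.** Let $Q_g$ be the process that keeps the features and redraws the labels independently from $q_g(\cdot\mid X_t)$. For $R\in\{P,Q_g\}$, write $\mathbb E_Rf$ for the mean at one position, and set
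$$\langle f,f'\rangle_R=\lim_{T\to\infty}T^{-1}\operatorname{Cov}_R(S_Tf,S_Tf'),\qquad |f|_R^2=\langle f,f\rangle_R.$$
We drop the subscript for functions of $x$ alone. The process $Q_g$ also satisfies Assumption 1, with the redrawn label appended to the state.

## 3 IN-CLASS LOSS REGRET BOUNDS SET SIZE

The constant-factor bound uses a local form of a standard condition for fast rates (Bartlett & Mendelson, 2006).

**Definition 1 (Bernstein condition).** The minimizer $g^\star$ of $\mu$ over $\mathcal G$ is unique, and
$$\mathbb E_P(\ell_g-\ell_{g^\star})^2\le C(\mu(g)-\mu^\star)$$
for all $g\in\mathcal G$ near $g^\star$.

Every linear class satisfying Assumption 2 meets this condition. Indeed, $\mu$ then has a positive definite Hessian everywhere, and $\|\ell_g-\ell_{g'}\|\le2\|g-g'\|$.

**Theorem 1 (In-class regret transfer).** *Under Assumptions 1 and 2, there is a constant $C$, depending on $P$, $\mathcal G$ and $\alpha$, such that for all $T\ge1$ and $g\in\mathcal G$,*
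$$\mathsf{size}_{\alpha,T}(g)\le Ce^{2\mathsf{Reg}_T(g)+C\sqrt T}\,\mathsf{size}_{\mathcal G,\alpha,T}.$$
*If the Bernstein condition also holds, and in particular if $\mathcal G$ is linear, then*
$$\mathsf{size}_{\alpha,T}(g)\le Ce^{2\mathsf{Reg}_T(g)}\,\mathsf{size}_{\mathcal G,\alpha,T}.$$

The constant factor comes from a balance between two terms. The threshold is approximately $T\mu(g)+z\sqrt T|\ell_g|_P$. Moving a distance $\delta$ from $g^\star$ raises the first term by order $T\delta^2$ and lowers the second by at most order $\sqrt T\delta$. The net gain is bounded.

A threshold alone only bounds size from above, since a misspecified model can have a high threshold and a small set. The proof, in Appendix B, supplies the matching lower bound over the whole class, including temperatures tending to zero or infinity.

## 4 COVARIANCES DETERMINE THE PRICE OF LOG LOSS

Write $\ell=\ell_{g^\star}$, $q^\star=q_{g^\star}$ and $Q=Q_{g^\star}$. Let $h(x)$ be the entropy of $q^\star(\cdot\mid x)$. We also use the logarithm of the power mean of the predicted probabilities,
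$$k_{g,\gamma}(x)=\frac1\gamma\log\Big(\frac1m\sum_yq_g(y\mid x)^\gamma\Big),$$
extended by continuity to $\gamma\in\{0,\infty\}$.

Call $u$ *nonlattice* for a chain if $\psi\mapsto\Pi(e^{isu}\psi)$ has spectral radius below one on $L^\infty(\pi)$ for every real $s\ne0$.

**Definition 2 (Regular instance).** An instance satisfying Assumptions 1 and 2 is *regular* if the following hold.

1. The minimizer $g^\star$ is unique. A neighborhood of $g^\star$ in $\mathcal G$ is the homeomorphic image of a neighborhood of $0\in\mathbb R^p$ under a $C^2$ map $\theta\mapsto g_\theta\in\mathcal B$, with $g_0=g^\star$. The Hessian $H=\nabla^2_\theta\mu(g_\theta)|_{\theta=0}$ is positive definite.
2. The loss $\ell$ is nonlattice under both $P$ and $Q$.
3. We have $|h|>0$, and $|k_{g^\star,\gamma}|>0$ for every $\gamma\in[0,\infty]\setminus\{1\}$.

Condition 1 is automatic for linear classes. For a finite-state hidden Markov model, Condition 2 holds if, in some hidden state, the law of $\ell(X_t,Y_t)$ is not supported on an arithmetic progression. This includes the i.i.d. case. Condition 3 asks that the model's confidence vary with the input. For i.i.d. features and binary labels, it says that $\max_yq^\star(y\mid X_1)$ is not almost surely constant.

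### 4.1 The limiting size ratio

Let $\nabla\ell=\nabla_\theta\ell_{g_\theta}|_{\theta=0}$, and define
$$\sigma=|\ell|_P,\qquad v=|\ell|_Q^2,\qquad w=|h|^2,\qquad a=\langle\nabla\ell,\ell\rangle_P\in\mathbb R^p,\qquad a_h=\langle h,\ell\rangle_P.$$

**Theorem 2 (Exact price).** *For every regular instance and every $\alpha\in(0,1)$,*
$$\lim_{T\to\infty}\frac{\mathsf{size}_{\alpha,T}(g^\star)}{\mathsf{size}_{\mathcal G,\alpha,T}}=\exp\Big(\frac{\kappa z^2}2\Big),\qquad \kappa=\frac1{\sigma^2}\Big(a^\top H^{-1}a+\frac{a_h^2}{w}\Big)-\frac{\sigma^2}{v}.$$

For independent tokens, $\kappa$ has a bound that involves neither the alphabet size nor the number of parameters. With dependent tokens it can take any nonnegative value.

**Proposition 1.** *(a) Consider a regular instance with i.i.d. tokens, a linear class, and true conditional distribution $p^\star$. If $0\le B_-\le p^\star(y\mid x)/q^\star(y\mid x)\le B_+$ for all $x,y$, then*
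$$\kappa\le\big(\sqrt{B_+}-\sqrt{B_-}\big)^2.$$
*(b) Every $\kappa\in[0,\infty)$ is attained by a regular instance with binary labels and a one-dimensional linear class that contains the true law of $Y_t$ given $X_t$.*

For example, suppose in part (a) that the fitted token probabilities are within a factor of two of the truth. Then $\kappa\le1/2$. The limiting gain from direct training is at most a factor $1.97$ at 95% coverage and $3.87$ at 99% coverage.

### 4.2 Consequences for tilted log loss

For $\lambda>0$, the loss $q_g(y_{1:T}\mid x_{1:T})^{-\lambda}=e^{\lambda S_T\ell_g}$ is convex in $g$. It is the exponentially tilted log loss (Campbell, 1965; Li et al., 2021).

**Theorem 3 (A convex loss attains the in-class optimum).** *Consider a regular instance and $\alpha<1/2$. Set*
$$\lambda_T=\frac{z}{\sigma\sqrt T},\qquad \gamma_T=1+\frac{a_h}{w}\lambda_T,$$
*and let $\hat g_T$ be any minimizer over $\mathcal G$ of $\mathbb E_P\big[q_g(Y_{1:T}\mid X_{1:T})^{-\lambda_T}\big]$. Then*
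$$\lim_{T\to\infty}\frac{\mathsf{size}_{\alpha,T}(\gamma_T\hat g_T)}{\mathsf{size}_{\mathcal G,\alpha,T}}=1.$$

The two scalars depend on the distribution. Since these particular values attain the optimum, so does choosing the tilt and the temperature to minimize set size. The proofs for this section are in Appendix C.

## A RELATED WORK

**Training for small sets.** Sadinle et al. (2019) characterize the Bayes-optimal sets. Stutz et al. (2022) and Bai et al. (2022) optimize size within a class, and Bach (2025) designs a convex loss for trading size against conditional coverage. For arbitrary distributions on $\mathbb R^d$, Gao et al. (2025) compete with the best ball within a volume factor $\exp(\widetilde O(\sqrt d))$, using coverage slack and sets outside the class. We assume mixing, and in return keep both the coverage level and the class.

**Information theory.** Correia et al. (2024) and Zhang & Bates (2026) relate conformal set size to information measures. Refined expansions are known in source coding (Strassen, 1962; Kontoyiannis & Verdú, 2014) and in decoding with a fixed mismatched metric (Scarlett et al., 2014). Our benchmark optimizes the score separately for each $T$, so we need expansions for varying scores and an argument that locates the optimizer.

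**Misspecification.** Elmachtoub et al. (2023) compare estimation followed by optimization with direct optimization as the training sample grows. In our limit the label grows instead. The constant $\kappa$ compares covariances under the data and under the model, as does the information matrix test of White (1982).

## B DEFERRED RESULTS AND PROOFS FROM SECTION 3

Sequences indexed by $T$ may run along any infinite set of integers. Implied constants may depend on the sequence.

### B.1 Limit theorems

The methods of this subsection are classical. We give proofs because we need the score and the tilt to vary with $T$. Let $R$ be $P$ or some $Q_g$, and let $\Pi,\pi$ refer to its chain.

Assumption 1 gives $\Pi^r=c_0\pi+(1-c_0)\Pi'$ for a Markov kernel $\Pi'$ that preserves $\pi$. Thus $\Pi^r$ contracts mean-zero functions by $1-c_0$ in both $L^2(\pi)$ and $L^\infty(\pi)$. Summing covariances and applying Chebyshev's inequality gives
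$$\operatorname{Var}_R(S_Tf)\le CT\,\mathbb E_Rf^2,\qquad |t_T(u)-T\mathbb E_Pu|\le C\|u\|\sqrt T. \tag{3}$$
Conditional independence of the redrawn labels gives
$$|f|_{Q_g}^2=\mathbb E\operatorname{Var}_{q_g}(f\mid X)+\big|\mathbb E_{q_g}[f\mid X]\big|^2. \tag{4}$$

**Lemma 1 (Nagaev, 1957).** *On a ball around zero in the complexification of $\mathcal B$, there are uniformly bounded analytic functions $\Lambda_R$ and $\Gamma_T$, vanishing at zero, such that $\Gamma_T$ converges uniformly and*
$$\mathbb E_Re^{S_Tf}=\exp\big(T\Lambda_R(f)+\Gamma_T(f)\big).$$
*Moreover, $D\Lambda_R(0)[f]=\mathbb E_Rf$ and $D^2\Lambda_R(0)[f,f']=\langle f,f'\rangle_R$.*

*Proof.* Let $\Pi_f\psi=\Pi(e^f\psi)$, so that $\mathbb E_Re^{S_Tf}=\pi(\Pi_f^T1)$. The operator $\Pi_0$ has a simple eigenvalue $1$, and the rest of its spectrum lies in a smaller disc. Analytic perturbation theory (Hennion & Hervé, 2001) gives, for small $f$,
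$$\Pi_f^T=e^{T\Lambda_R(f)}\big(E_f+O(\rho^T)\big),$$
where $\rho<1$ and both $\Lambda_R(f)$ and the eigenprojection $E_f$ are analytic. The functions $e^{-T\Lambda_R(f)}\pi(\Pi_f^T1)$ are therefore analytic, uniformly bounded and uniformly convergent. They equal $1$ at zero, so on a smaller ball they have logarithms $\Gamma_T$. For the last claim, differentiate the logarithm of the identity, divide by $T$, and let $T\to\infty$. □

After shrinking the ball, Cauchy's estimates bound the derivatives of each order uniformly in $T$. For small real $f$, let $R^f$ be the law on $T$ positions whose density with respect to $R$ is proportional to $e^{S_Tf}$. Under $R^f$, the sum $S_Tu$ has mean $T\,D\Lambda_R(f)[u]+O(\|u\|)$ and variance $O(T\|u\|^2)$.

**Lemma 2.** *Let $f_T\to0$ and $u_T\to u$ in $\mathcal B$, with $|u|_R>0$. Put $m_T=D\Lambda_R(f_T)[u_T]$ and $\sigma_T^2=D^2\Lambda_R(f_T)[u_T,u_T]$. Let $F_T$ be the distribution function of $(S_Tu_T-Tm_T)/(\sigma_T\sqrt T)$ under $R^{f_T}$. Then*
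$$\sup|F_T-\Phi|=O(T^{-1/2}).$$
*If $u$ is nonlattice, there is a polynomial $\mathsf p$, depending only on $R$ and $u$, such that*
$$\sup|F_T-\Phi-T^{-1/2}\mathsf p\varphi|=o(T^{-1/2}).$$

*Proof.* Let $\chi_T$ be the characteristic function of $F_T$, and put $s=\xi/(\sigma_T\sqrt T)$. For $|s|\le s_0$ with $s_0$ small, Lemma 1 and Taylor's theorem give
$$\log\chi_T(\xi)=-\frac{\xi^2}2+\frac{i\xi b_T+(i\xi)^3b_T'}{\sqrt T}+O\Big(\frac{\xi^2+\xi^4}T\Big).$$
Here $b_T=D\Gamma_T(f_T)[u_T]/\sigma_T$ and $b_T'=D^3\Lambda_R(f_T)[u_T,u_T,u_T]/(6\sigma_T^3)$. They converge to limits $b,b'$ that depend only on $R$ and $u$. For small enough $s_0$, the terms after $-\xi^2/2$ have total modulus at most $(1+\xi^2)/4$. Hence, on this range,
$$\Big|\chi_T(\xi)-e^{-\xi^2/2}\Big(1+\frac{i\xi b+(i\xi)^3b'}{\sqrt T}\Big)\Big|\le o(T^{-1/2})(|\xi|+\xi^6)e^{-\xi^2/4}.$$
The subtracted function $\tilde\chi_T$ is the Fourier–Stieltjes transform of $\tilde F_T=\Phi+T^{-1/2}\mathsf p\varphi$ for a polynomial $\mathsf p$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) gives, for every $M>0$,
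$$\sup|F_T-\tilde F_T|\le C\int_{-M}^M\frac{|\chi_T(\xi)-\tilde\chi_T(\xi)|}{|\xi|}\,d\xi+\frac{C\sup|\tilde F_T'|}M.$$
Taking $M=s_0\sigma_T\sqrt T$ proves the first claim.

Now let $u$ be nonlattice and fix $L>s_0$. The operators $\Pi_{isu}$ are contractions. By compactness, there is $n$ with $\|\Pi_{isu}^n\|\le1/2$ for all $s_0\le|s|\le L$. For large $T$, it follows that $\|\Pi_{f_T+isu_T}^n\|\le2/3$ on this range. The normalizer of $R^{f_T}$ is at least $e^{-T\|f_T\|}=e^{-o(T)}$, so $\chi_T$ is exponentially small there. The same is true of $\tilde\chi_T$. Taking $M=L\sigma_T\sqrt T$ gives error at most $(C/L+o(1))T^{-1/2}$, and $L$ is arbitrary. □

**Lemma 3.** *Let $f\in\mathcal B$ have mean zero under $R$.*

*(a) We have $\operatorname{Var}_R(S_Tf)\le2T|f|_R^2+C\|f\|^2$. If $|f|_R=0$, then $|S_Tf|\le C\|f\|$ almost surely.*

*(b) If $\|f\|$ is sufficiently small, then $\Lambda_R(-f)\ge c|f|_R^2$.*

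*Proof.* We use the martingale decomposition of Gordin (1969). Let $\psi=\sum_{j\ge0}\Pi^jf$, which is bounded by $C\|f\|$, and set $d(\omega,\omega')=\psi(\omega')-\Pi\psi(\omega)$. Then
$$S_Tf=\sum_{t=1}^Td(Z_{t-1},Z_t)+\Pi\psi(Z_0)-\Pi\psi(Z_T).$$
The sum is a martingale with stationary increments, so $|f|_R^2=\mathbb Ed^2$. This proves (a).

For (b), take $\|f\|$ small enough that $|d|\le1$, and let $V(\omega)=\int d(\omega,\omega')^2\,\Pi(\omega,d\omega')$. The kernel $(1-d/2)\Pi$ is Markov. Under it, $-d$ has conditional mean $V/2$. Its one-step relative entropy from $\Pi$ is at most the $\chi^2$-divergence $V/4$. It dominates $\Pi/2$, so after $r$ or more steps its state distribution dominates $2^{-r}c_0\pi$. The Gibbs variational inequality now gives
$$\log\mathbb E_Re^{-\sum_td(Z_{t-1},Z_t)}\ge(T-r)\,2^{-r}c_0\,\pi(V)/4.$$
Divide by $T$ and let $T\to\infty$. □

### B.2 A formula for set size

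Let $\nu$ be the product of the law of $X_{1:T}$ and counting measure on $[m]^T$. Expected size is $\nu$-measure, and $d\nu=e^{S_T\ell_g}\,dQ_g$ for every $g$. We use the identities
$$\ell_{\gamma g}=\gamma(\ell_g+k_{g,\gamma})+\log m, \tag{5}$$
$$\frac{d}{d\beta}\mu(\beta g)=\mathbb E_{Q_{\beta g}}g-\mathbb E_Pg,\qquad \mathbb E_{Q_{\beta g}}\ell_{\beta g}=\mu(\beta g)-\beta\frac d{d\beta}\mu(\beta g). \tag{6}$$
By (5), for $0<\gamma<\infty$ the model $\gamma g$ has the same sets as the score $\ell_g+k_{g,\gamma}$. This score equals $-g$ plus a function of $x$. It is continuous as a map from $\mathcal G\times[0,\infty]$ to $\mathcal B$, because power means are jointly continuous in their order and their positive arguments.

Fix a nonzero minimizer $g^\star$, not necessarily unique, and use the notation $\ell,Q,\sigma,v$ of Section 4. Optimality of its temperature and (6) give $\mathbb E_Q\ell=\mathbb E_P\ell=\mu^\star$. By (4), $v>0$. For small $f$, define
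$$G_T(f)=t_T(\ell+f)-t_T(\ell)+T\Lambda_Q(-f),\qquad I(f)=\mathbb E_Pf+\Lambda_Q(-f).$$
Both are unchanged when a small constant is added to $f$.

Suppose $f=\ell_g-\ell+k$, where $g$ is near $g^\star$ and $k$ is a small function of $x$. Since $\mathbb E_Q[e^{S_T(\ell-\ell_g)}\mid X_{1:T}]=1$, we have
$$I(f)=\mu(g)-\mu^\star+\Lambda_Q(\mathbb Ek-k). \tag{7}$$

**Lemma 4.** *There is a closed interval $J$ with $1$ in its interior such that the following hold.*

*(a) If $u_T\to\ell$, then*
$$\log N_T(u_T)=t_T(\ell)-\tfrac12\log T+\min_{\beta\in J}G_T(\beta u_T-\ell)+O(1),$$
*and the minimizer $\beta_T$ tends to $1$. This remains true if the threshold of the set is moved by a bounded amount. If $\ell$ is nonlattice under $Q$ and the threshold is not moved, the $O(1)$ term converges to a constant that does not depend on $(u_T)$.*

*(b) If $f_T\to0$, then*
$$G_T(f_T)=TI(f_T)+O\big(1+\sqrt T|f_T|_P\big).$$
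*If $\ell$ is nonlattice under $P$, then $\sigma>0$ and*
$$G_T(f_T)=TI(f_T)+z\sqrt T\big(|\ell+f_T|_P-\sigma\big)+o(1).$$

*Proof.* (a) We follow the tilting argument of Bahadur & Ranga Rao (1960). Put $t=t_T(u_T)$. For $\beta>0$ near $1$,
$$t_T(\ell)+G_T(\beta u_T-\ell)=\beta t+T\Lambda_Q(\ell-\beta u_T).$$
The right side is convex in $\beta$. By (3), its derivative divided by $T$ converges to $\mu^\star-D\Lambda_Q((1-\beta)\ell)[\ell]$. This limit vanishes at $\beta=1$ and has slope $v>0$ there. For a small interval $J$, the minimizer $\beta_T$ is therefore eventually interior and tends to $1$.

Let $R=Q^{\ell-\beta_Tu_T}$ and $W=S_Tu_T-t$. The first-order condition for $\beta_T$ says that $t$ is the centering $Tm_T$ in Lemma 2. Changing measure and applying Lemma 1 gives
$$N_T(u_T)=e^{\beta_Tt+T\Lambda_Q(\ell-\beta_Tu_T)+o(1)}\;\mathbb E_R\big[e^{\beta_TW}\big(\mathbb I(W<0)+\iota_T\mathbb I(W=0)\big)\big],$$
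where $\iota_T$ is the inclusion probability at ties.

By Lemma 2, $W$ lies in any unit interval with probability at most $C/\sqrt T$. It lies in any fixed, sufficiently long interval with probability at least $c/\sqrt T$ for large $T$. The last expectation is thus $\Theta(T^{-1/2})$, also after a bounded shift of the threshold.

In the nonlattice case, Lemma 2 gives
$$\sqrt T\,R(W\in[x,x'])\to(x'-x)\varphi(0)/\sqrt v\qquad\text{for fixed }x\le x'.$$
With the uniform bound on unit intervals, this shows that $\sqrt T$ times the expectation converges to $\varphi(0)/\sqrt v$.

(b) Suppose first that $\sigma>0$. Inverting Lemma 2 under $P$, with no tilt, gives
$$t_T(\ell+f_T)=T\mathbb E_P(\ell+f_T)+z\sqrt T|\ell+f_T|_P+O(1).$$
In the nonlattice case the last term converges to $-\sigma\mathsf p(z)$. Subtract the same formula with $f_T=0$. Both claims follow, using $\big||\ell+f_T|_P-\sigma\big|\le|f_T|_P$ for the first.

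If $\sigma=0$, then $S_T\ell-T\mu^\star$ is bounded by Lemma 3(a). The first claim follows from Chebyshev's inequality and the variance bound in that lemma. In this case $\mathbb E_Pe^{isS_T\ell}$ does not decay for small $s$, so $\ell$ is not nonlattice. □

### B.3 Locating models with small sets

**Lemma 5.** *Suppose that $\mu^\star<\log m$ and that $g_T\in\mathcal G$ satisfies $\log\mathsf{size}_{\alpha,T}(g_T)\le T\mu^\star+o(T)$. Along a subsequence, we can write $g_T=\gamma_Tg_T'$ with $\gamma_T>0$ and $g_T'\in\mathcal G$, so that $g_T'$ converges to a nonzero minimizer $g^\star$, $\gamma_T\to\gamma\in[0,\infty]$, and $|k_{g^\star,\gamma}|=0$.*

*Proof.* **Step 1: The direction.** The zero model has size $(1-\alpha)m^T$, so $g_T\ne0$ for large $T$. Write $g_T=s_Te_T$ with $e_T\in\mathcal G_1$, and pass to a subsequence with $e_T\to e$. The function $\beta\mapsto\mu(\beta e)$ is strictly convex and tends to infinity. Let $\beta_0$ minimize it on $[0,\infty)$, and fix $\beta>\beta_0$.

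The scores $u_T=\ell_{e_T}+k_{e_T,s_T}$ are uniformly bounded. By (6),
$$\mathbb E_Pu_T-\mathbb E_{Q_{\beta e}}u_T\to\mathbb E_{Q_{\beta e}}e-\mathbb E_Pe>0.$$
By (3), the event $S_Tu_T<t_T(u_T)$ therefore has probability tending to one under $Q_{\beta e}$. Under the same law, $T^{-1}\log(d\nu/dQ_{\beta e})$ converges in probability to $\mathbb E_{Q_{\beta e}}\ell_{\beta e}$. Hence
$$\mu^\star\ge\liminf_TT^{-1}\log\mathsf{size}_{\alpha,T}(g_T)\ge\mu(\beta e)-\beta\frac d{d\beta}\mu(\beta e).$$
As $\beta\downarrow\beta_0$, the right side tends to $\mu(\beta_0e)$. Thus $g^\star=\beta_0e$ is a minimizer, and $\beta_0>0$ because $\mu^\star<\log m$. Set $g_T'=\beta_0e_T$ and $\gamma_T=s_T/\beta_0$, and pass to a subsequence with $\gamma_T\to\gamma$.

**Step 2: The temperature.** Now use the equivalent scores $u_T=\ell_{g_T'}+k_{g_T',\gamma_T}$. They converge to $u=\ell+k_{g^\star,\gamma}$, and $\mathbb E_Pu=\mathbb E_Qu$. Suppose that $|k_{g^\star,\gamma}|>0$. By (4), $u$ and $\ell$ are then linearly independent modulo functions of zero $Q$-seminorm. The function $f=\ell/|\ell|_Q-u/|u|_Q$ therefore satisfies
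$$\langle f,u\rangle_Q<0<\langle f,\ell\rangle_Q.$$
For fixed small $\varepsilon>0$, Lemma 1 gives the following limits in probability under $R=Q^{\varepsilon f}$:
$$T^{-1}S_Tu_T\to\mathbb E_Pu+\varepsilon\langle f,u\rangle_Q+O(\varepsilon^2),$$
$$T^{-1}\log\frac{d\nu}{dR}\to D\Lambda_Q(\varepsilon f)[\ell-\varepsilon f]+\Lambda_Q(\varepsilon f)=\mu^\star+\varepsilon\langle f,\ell\rangle_Q+O(\varepsilon^2).$$
By the first limit, the conformal set has $R$-probability tending to one. By the second, its size is then at least $e^{T(\mu^\star+c)}$ for large $T$. This contradicts the hypothesis. □

### B.4 Proof of Theorem 1

Every size lies between $1-\alpha$ and $m^T$, so it suffices to consider large $T$.

**Step 1: The case $\mu^\star=\log m$.** We show that $\mathsf{size}_{\mathcal G,\alpha,T}\ge cm^T$, which gives both claims. Otherwise there are models $s_Te_T$, with $s_T>0$ and $e_T\in\mathcal G_1$, whose sizes are $o(m^T)$. Along a subsequence, $u_T=\ell_{e_T}+k_{e_T,s_T}$ converges. By (4), the limit has positive seminorm under $Q_0$.

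Since zero is a minimizer, (6) gives $\mathbb E_Pu_T\ge\mathbb E_{Q_0}u_T$. Hence $t_T(u_T)\ge T\mathbb E_{Q_0}u_T-C\sqrt T$. By Lemma 2, the set has $Q_0$-probability bounded away from zero. This is a contradiction, because $\nu=m^TQ_0$.

From now on, assume $\mu^\star<\log m$.

**Step 2: A coarse upper bound.** Every sequence in the set of $g$ has predicted probability at least $e^{-t_T(\ell_g)}$, so there are at most $e^{t_T(\ell_g)}$ of them. By (3) and $\|g\|\le C\mu(g)$, uniformly over $\mathcal G$,
$$\log\mathsf{size}_{\alpha,T}(g)\le T\mu^\star+(1+CT^{-1/2})\,\mathsf{Reg}_T(g)+C\sqrt T. \tag{8}$$

**Step 3: Lower bounds on the benchmark.** Choose $g_T$ whose size is at most twice the optimum. By (8), Lemma 5 applies along any subsequence. Work along the further subsequence that it provides, and set
$$u_T=\ell_{g_T'}+k_{g_T',\gamma_T}-k_{g^\star,\gamma},\qquad\text{so that }u_T\to\ell.$$
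By Lemma 3(a), $S_Tk_{g^\star,\gamma}$ differs from its mean by a bounded amount almost surely. The set of $g_T$ therefore contains $\{S_Tu_T<t_T(u_T)-C\}$, up to a null set of inputs. With $f_T=\beta_Tu_T-\ell$, Lemma 4 gives
$$\log\mathsf{size}_{\mathcal G,\alpha,T}\ge t_T(\ell)-\tfrac12\log T+TI(f_T)-C\sqrt T|f_T|_P-C.$$
We can write $f_T=\ell_{\bar g_T}-\ell+k_T$, where $\bar g_T=\beta_Tg_T'\in\mathcal G$ tends to $g^\star$, and $k_T\to0$ is a function of $x$. By (7) and Lemma 3(b),
$$I(f_T)\ge\mu(\bar g_T)-\mu^\star+c|k_T|^2\ge0.$$
Together with (3), this gives
$$\log\mathsf{size}_{\mathcal G,\alpha,T}\ge T\mu^\star-C\sqrt T. \tag{9}$$
Under the Bernstein condition, (3) also gives
$$|f_T|_P^2\le2|\ell_{\bar g_T}-\ell|_P^2+2|k_T|^2\le CI(f_T).$$
Since $x-C\sqrt x$ is bounded below for $x\ge0$, we then obtain
$$\log\mathsf{size}_{\mathcal G,\alpha,T}\ge t_T(\ell)-\tfrac12\log T-C. \tag{10}$$
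Every subsequence has a further subsequence on which these bounds hold for some $C$. They therefore hold for all $T$ with a single $C$. Combining (8) and (9) proves the first claim.

**Step 4: The constant factor.** Assume the Bernstein condition. If the second claim fails, there are $T\to\infty$ and $g_T\in\mathcal G$ with
$$\log\mathsf{size}_{\alpha,T}(g_T)-\log\mathsf{size}_{\mathcal G,\alpha,T}-2\mathsf{Reg}_T(g_T)\to\infty. \tag{11}$$
By (8) and (9), $\mathsf{Reg}_T(g_T)=O(\sqrt T)$. Compactness of sublevel sets and uniqueness of the minimizer give $g_T\to g^\star$. Apply Lemma 4 with $u_T=\ell_{g_T}$, and bound the minimum by its value at $\beta=1$. By (7) and the Bernstein condition,
$$\log\mathsf{size}_{\alpha,T}(g_T)\le t_T(\ell)-\tfrac12\log T+\mathsf{Reg}_T(g_T)+C\sqrt{\mathsf{Reg}_T(g_T)}+C.$$
Together with (10), this contradicts (11). □

## C DEFERRED PROOFS FROM SECTION 4

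### C.1 Proof of Theorem 2

Since $|h|>0$, the unique minimizer is nonzero, and so $\mu^\star<\log m$. By Lemma 4(a), there are numbers $c_T$ such that every sequence $u_T\to\ell$ satisfies
$$\log N_T(u_T)=c_T+\min_{\beta\in J}G_T(\beta u_T-\ell)+o(1). \tag{12}$$

**Step 1: The log-loss minimizer.** Take $u_T=\ell$ and write $\beta=1+s$. Along any sequence $s\to0$, Lemmas 1 and 4(b) give
$$G_T(s\ell)=\tfrac12Ts^2(v+o(1))+z\sigma\sqrt Ts+o(1).$$
The minimizing $s$ tends to zero. Minimizing the quadratic therefore gives
$$\log\mathsf{size}_{\alpha,T}(g^\star)=c_T-\frac{z^2\sigma^2}{2v}+o(1). \tag{13}$$

**Step 2: Nearby models.** For small $\zeta=(\theta,\eta)\in\mathbb R^{p+1}$, define
$$f_\zeta=\ell_{g_\theta}-\ell+k_{g_\theta,1+\eta}+\log m.$$
By (5), the score $\ell+f_\zeta$ produces the sets of the model $(1+\eta)g_\theta$. Taylor expansion in $\mathcal B$ gives
$$k_{g_\theta,1+\eta}+\log m=\eta(\log m-h)+O(\|\zeta\|^2).$$
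Using (7) for the first expansion below, we obtain
$$I(f_\zeta)=\tfrac12\theta^\top H\theta+\tfrac12w\eta^2+o(\|\zeta\|^2),\qquad |\ell+f_\zeta|_P-\sigma=\frac{a^\top\theta-a_h\eta}\sigma+O(\|\zeta\|^2).$$
By Lemma 4(b), every sequence $\zeta_T\to0$ thus satisfies
$$G_T(f_{\zeta_T})=\Psi(\sqrt T\zeta_T)+o\big(1+T\|\zeta_T\|^2\big), \tag{14}$$
where
$$\Psi(\theta,\eta)=\tfrac12\theta^\top H\theta+\tfrac12w\eta^2+\frac z\sigma(a^\top\theta-a_h\eta).$$
This strictly convex quadratic has minimizer and minimum
$$\zeta^\star=\frac z\sigma\Big(-H^{-1}a,\ \frac{a_h}w\Big),\qquad \Psi^\star=-\frac{z^2}{2\sigma^2}\Big(a^\top H^{-1}a+\frac{a_h^2}w\Big).$$
Bounding the minimum in (12) by its value at $\beta=1$ shows that
$$\sqrt T(\theta_T,\eta_T)\to\zeta^\star\quad\Longrightarrow\quad\log\mathsf{size}_{\alpha,T}\big((1+\eta_T)g_{\theta_T}\big)\le c_T+\Psi^\star+o(1). \tag{15}$$

**Step 3: No model does better.** Choose $g_T$ within a factor $1+1/T$ of the optimum. By (8), Lemma 5 applies along every subsequence, and Condition 3 forces $\gamma=1$. Hence $g_T\to g^\star$.

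Apply (12) with $u_T=\ell_{g_T}$, and let $\beta_T\to1$ be the minimizer. Condition 1 lets us define $\zeta_T=(\theta_T,\eta_T)\to0$ by
$$g_{\theta_T}=\beta_Tg_T,\qquad 1+\eta_T=1/\beta_T.$$
By (5), $\beta_T\ell_{g_T}-\ell$ differs from $f_{\zeta_T}$ by a constant that tends to zero. Since $\Psi$ is strictly convex, (14) gives $G_T(f_{\zeta_T})\ge\Psi^\star-o(1)$. Together with (15), this yields
$$\log\mathsf{size}_{\mathcal G,\alpha,T}=c_T+\Psi^\star+o(1). \tag{16}$$
Subtracting (16) from (13) proves the theorem. □

### C.2 Proof of Theorem 3

Write $\lambda=\lambda_T>0$ and $L_T(g)=\lambda^{-1}\log\mathbb E_Pe^{\lambda S_T\ell_g}$. Jensen's inequality gives $L_T(g)\ge T\mu(g)$, so a minimizer exists by compactness. Lemma 1 gives $L_T(g^\star)=T\mu^\star+O(\sqrt T)$. Hence $\mu(\hat g_T)\to\mu^\star$, and eventually $\hat g_T=g_{\theta_T}$ with $\theta_T\to0$.

For any sequence $\theta\to0$, put $\Delta=\ell_{g_\theta}-\ell$ and $\delta=\sqrt T\theta$. Lemma 1 gives
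$$\begin{aligned}
L_T(g_\theta)-L_T(g^\star)&=T\mathbb E_P\Delta+T\lambda\langle\ell,\Delta\rangle_P+O\big(T\lambda^2\|\Delta\|+T\lambda\|\Delta\|^2+\|\Delta\|\big)\\
&=\tfrac12\delta^\top H\delta+\frac z\sigma a^\top\delta+o(1+\|\delta\|^2).
\end{aligned}$$
Comparing $\sqrt T\theta_T$ with the minimizer of this quadratic shows that $\sqrt T\theta_T\to-(z/\sigma)H^{-1}a$. With $\eta_T=\gamma_T-1$, we therefore have $\sqrt T(\theta_T,\eta_T)\to\zeta^\star$. The result follows from (15) and (16). □

### C.3 Proof of Proposition 1

For a linear class with basis $\phi_1,\dots,\phi_p$, take $g_\theta=g^\star+\sum_j\theta_j\phi_j$. Then
$$\partial_j\ell=-\big(\phi_j-\mathbb E_{q^\star}[\phi_j\mid X]\big).$$
By (4), the functions $\partial_1\ell,\dots,\partial_p\ell,h$ have Gram matrix $\operatorname{diag}(H,w)$ under $\langle\cdot,\cdot\rangle_Q$. Their span $\mathcal T$ contains $\ell$, because $\ell-h=-(g^\star-\mathbb E_{q^\star}[g^\star\mid X])$.

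Let $A$ be the self-adjoint operator on $\mathcal T$ defined by $\langle Af,f'\rangle_Q=\langle f,f'\rangle_P$. Then $|A\ell|_Q^2=a^\top H^{-1}a+a_h^2/w$ and $\langle A\ell,\ell\rangle_Q=\sigma^2$. Writing $\perp$ for the component that is $Q$-orthogonal to $\ell$, we obtain
$$\kappa=\frac{|A\ell|_Q^2}{\sigma^2}-\frac{\sigma^2}v=\frac{|(A\ell)_\perp|_Q^2}{\sigma^2}. \tag{17}$$

(a) For i.i.d. tokens, long-run variances are ordinary variances. Since $\operatorname{Var}f=\min_b\mathbb E(f-b)^2$, the spectrum of $A$ lies in $[B_-,B_+]$. Thus $A^2\preceq(B_++B_-)A-B_+B_-\,\mathrm{Id}$, and
$$\kappa\le B_++B_--\frac{B_+B_-v}{\sigma^2}-\frac{\sigma^2}v\le\big(\sqrt{B_+}-\sqrt{B_-}\big)^2.$$

(b) Let the $X_t$ be i.i.d. uniform on $\{1,2\}$, let the labels be $\pm1$, and let $\mathcal G$ be spanned by $xy$. Take $g^\star=(\log3)xy/2$, so that $q^\star(+1\mid1)=3/4$ and $q^\star(+1\mid2)=9/10$.

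A stationary hidden bit, independent of the features, is redrawn from $q^\star(\cdot\mid1)$ with probability $\rho\in(0,1]$ at each step and is otherwise kept. If $X_t=1$, the label equals this bit. If $X_t=2$, the label is a fresh draw from $q^\star(\cdot\mid2)$. Assumptions 1 and 2 hold, and $g^\star$ is the minimizer because it gives the true law of $Y_t$ given $X_t$.

In each hidden state, two differences between values of $\ell$ are $\log9$ and either $\log(6/5)$ or $\log(18/5)$. Their ratio is irrational, which gives Condition 2. Condition 3 holds because the features are i.i.d. and the two inputs have different confidence.

Let $\mathsf d(f)=f(1,+1)-f(1,-1)$. At lag $j\ge1$, the covariance of $f$ and $f'$ under $P$ is $\frac3{64}(1-\rho)^j\mathsf d(f)\mathsf d(f')$. Hence
$$\langle f,f'\rangle_P=\langle f,f'\rangle_Q+M\,\mathsf d(f)\mathsf d(f'),\qquad M=\frac{3(1-\rho)}{32\rho}.$$
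Let $\psi\in\mathcal T$ represent $\mathsf d$ under $\langle\cdot,\cdot\rangle_Q$. Then $A\ell=\ell+M\mathsf d(\ell)\psi$, and (17) gives
$$\kappa=\frac{M^2\mathsf d(\ell)^2|\psi_\perp|_Q^2}{v+M\mathsf d(\ell)^2}.$$
We have $\mathsf d(\ell)\ne0$ and $\mathsf d(h)=0$, whereas $\langle\ell,h\rangle_Q=w>0$. So $\psi$ is not a multiple of $\ell$, and $\psi_\perp\ne0$. As $\rho$ decreases from $1$ to $0$, $\kappa$ varies continuously from $0$ to $\infty$. □

## D FAILURE OF LOSS MINIMIZATION OUTSIDE OUR SETTING

Mixing cannot be dropped from Theorem 1. Take the $m$-label example in Theorem 4 of Anonymous (2027), draw one pair $(X,Y)$, and repeat it $T$ times. The log-loss minimizer is still uniform, with size $(1-\alpha)m^T$. The alternative model from that example still has size $1-\alpha$.

The restriction to token-wise models also matters. The next example satisfies Assumption 1, and its class is linear and closed under scaling of the logits.

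**Theorem 4 (Autoregressive models).** *For every $\varepsilon,\alpha\in(0,1)$, there are a stationary two-state Markov chain with positive transition probabilities and a one-parameter autoregressive linear softmax class with the following property. For all large $T$, with $K=2^T$, the unique log-loss minimizer has set size $(1-\alpha)K$, while another model in the class has set size at most $(1-\alpha)K^\varepsilon$.*

*Proof.* Use labels $\{0,1\}$ and no input features. With the convention $y_0=0$, let
$$q_\theta(y_t\mid y_{t-1})\propto e^{\theta y_{t-1}y_t},\qquad\theta\in\mathbb R.$$
The data move from $0$ to $1$ with probability $\eta\in(0,1/14)$, and from $1$ to $0$ with probability $1/2$. The parameter affects only predictions made after a $1$, where the next label is uniform. For $T\ge2$, the unique log-loss minimizer is therefore $\theta=0$. It ties all sequences and has size $(1-\alpha)2^T$.

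Now take $\theta=1/\eta$, and let $n(y)$ count the transitions from $1$ to $0$ in a sequence $y$. Each such transition costs between $\theta$ and $\theta+\log2$ in log loss. Every other step costs at most $\log2$. Thus
$$\theta n(y)\le-\log q_\theta(y)\le\theta n(y)+T\log2.$$
The count $n(Y)$ exceeds the number of transitions from $0$ to $1$ by at most one. Hence $n(Y)\le2\eta T$ with probability tending to one, and the calibrated threshold is eventually at most $3T$.

Every sequence in the set then has $n(y)\le3\eta T$, and so at most $7\eta T$ changes of label for large $T$. There are at most $2\cdot2^{TH_2(7\eta)}$ such sequences, where $H_2$ is the binary entropy. Choosing $\eta$ with $H_2(7\eta)<\varepsilon$ completes the proof. □

The proof of Theorem 1 uses the fact that the softmax normalizer depends only on the input. In an autoregressive model it also depends on earlier labels. Scaling the logits then no longer raises the probability of a whole sequence to a power, and (5) fails. Local normalization is also the source of the label bias described by Lafferty et al. (2001).
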